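# Closing the Voltage Margin of Optimal Power Flow in Moderately Loaded Tree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In tree networks, the optimal power flow problem has an exact convex relaxation once its upper voltage limit is imposed on a linear model, at the price of a fixed voltage margin. We determine how many integer variables are needed to shrink this margin to a prescribed $\eta$. Let $\sigma$ and $\mu$ be the largest path sum and the total sum of impedance times downstream injection capacity. If the exactness condition of Gan, Li, Topcu and Low holds and $\sigma\le 1/5$, then an exact relaxation with $O(\sigma\mu/\eta)$ binary variables achieves margin $\eta$, whatever the number of buses. For $\eta\le\sigma^2/400$, this order is optimal in the worst case among all mixed-integer convex formulations.

## I. INTRODUCTION

The optimal power flow (OPF) problem chooses power injections that minimize a cost while respecting the power flow equations and the voltage limits. It is NP-hard even in tree networks [1]. Its second-order-cone relaxation [2] is often exact, but can fail when an upper voltage limit binds.

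Gan, Topcu, Li and Low [3], [4] remove this failure by imposing the upper limit on a linear overestimate of the voltage. The relaxation of their modified problem is exact under a condition that can be checked in advance. The modified problem lies between OPF and OPF with its upper limit lowered by a margin $\varepsilon$. This margin is fixed by the network and cannot be chosen by the operator. We ask what it costs to make it smaller.

Later work falls into three groups. References [5], [6], [7] weaken the exactness conditions or add line shunts and current limits, and still produce one convex program. References [8], [9], [10] convexify around an operating point, without a guarantee of global optimality. Discretization reaches any accuracy. Term-by-term models such as [11] spend binary variables on every line, so their number grows with the network. The polynomial-size schemes of [12], [13] satisfy the constraints approximately, and need costs and constraints that decompose along a tree. We know of no earlier bound on the number of integer variables that is independent of network size, and of no lower bound for this problem in terms of the margin.

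This paper makes three contributions, all under the exactness condition of [4] and the loading bound $\sigma\le1/5$. Firstly, we replace the linear voltage of [3] by a family of linear voltages indexed by $O(\sigma\mu/\eta)$ binary variables. The resulting relaxation has polynomial size and is exact. Its solutions are feasible for OPF, and are at least as good as the global optimum with the upper limit lowered by $\eta$. Costs and constraints may couple the injections arbitrarily.

Secondly, we give matching lower bounds. For $\eta\le\sigma^2/400$, some networks require $\Omega(\sigma\mu/\eta)$ integer variables in every mixed-integer convex formulation. Under the exponential time hypothesis, one-line networks with coupling constraints admit no algorithm with running time $2^{o(1/\eta)}$ times a polynomial. Thirdly, for long uniform feeders whose upper limit is within reach of the injections, the number of integer variables needed is $\Theta(\sigma/\sqrt\eta)$.

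Several tools are borrowed. Linearizing the currents is common practice, as in [8], [9]. The lower bounds use the midpoint lemma of [14], flows with prescribed voltage magnitudes as in [1], and the classical packing of Lipschitz functions [15]. The upper bound uses pipage rounding [16], and a tree partition in the spirit of entropy estimates for summation operators [17].

Section II formulates the question. Section III gives the relaxation and states the results. Section IV presents the constructions behind them.

## II. THE OPTIMAL POWER FLOW PROBLEM

### A. The Optimal Power Flow Problem

Consider a tree with buses $0,\dots,N$, where bus 0 is the substation. For $k\ge1$, line $k$ joins bus $k$ to its parent $\pi(k)$ and has impedance $z_k=r_k+\mathrm ix_k$ with $r_k,x_k>0$. Let $\mathcal P_k$ be the set of buses other than 0 on the path from 0 to $k$. Let $\mathcal T_k$ be the subtree rooted at $k$, and $\mathcal C_k$ the set of children of $k$. Both $\mathcal P_k$ and $\mathcal T_k$ contain $k$.

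For complex numbers, $a^*$ is the conjugate and $\langle a,b\rangle:=\operatorname{Re}(a^*b)$. The relations $\preceq$ and $\prec$ compare real and imaginary parts separately. Inequalities between vectors hold entrywise.

Let $s_k=p_k+\mathrm iq_k$ be the injection at bus $k$, and $v_k$ its squared voltage magnitude, with $v_0=1$. Let $S_k$ be the power that bus $k$ sends toward its parent, and $\ell_k$ the squared current on line $k$. A *power flow* is a point $(s,S,\ell,v)$ with $v>0$ that satisfies the DistFlow equations [18]

$$S_k=s_k+\sum_{c\in\mathcal C_k}(S_c-z_c\ell_c),\tag{1}$$

$$v_k-v_{\pi(k)}=2\langle z_k,S_k\rangle-|z_k|^2\ell_k,\tag{2}$$

$$\ell_k=|S_k|^2/v_k.\tag{3}$$

Fix a bounded box $\mathcal B=\{s:\underline s\preceq s\preceq\overline s\}$ and limits $0<\underline v\le1\le\overline v$. For $\eta\ge0$, define

**OPF-$\eta$:**

$$\min\ f\Big(\sum_kr_k\ell_k\Big)+g(s)\quad\text{s.t. (1)–(3)},\quad s\in\mathcal S,\quad \underline v\le v_k\le\overline v-\eta\ \ (k\ge1).$$

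As in [3], $f$ is strictly increasing, while $g$ and $\mathcal S\subseteq\mathcal B$ are arbitrary. OPF is the case $\eta=0$. Let $\mathcal F_\eta$ be the set of feasible injections of OPF-$\eta$ when $\mathcal S=\mathcal B$.

### B. The Modified Problem and Its Relaxation

For $y\in\mathbb R^N$, define

$$Y_k(y):=\sum_{m\in\mathcal T_k}z_my_m,\qquad Y_k^\circ:=\sum_{c\in\mathcal C_k}Y_c,\qquad (Dy)_j:=\sum_{k\in\mathcal P_j}\langle z_k,Y_k+Y_k^\circ\rangle .$$

Equations (1)–(2) are equivalent to

$$S_k=S_k^{\rm lin}(s)-Y_k^\circ(\ell),\qquad v=v^{\rm lin}(s)-D\ell,\tag{4}$$

where $S^{\rm lin}_k(s):=\sum_{i\in\mathcal T_k}s_i$ and $v^{\rm lin}_j(s):=1+2\sum_{k\in\mathcal P_j}\langle z_k,S_k^{\rm lin}(s)\rangle$.

The relaxed modified problem RMOPF of [3] replaces $v\le\overline v$ by $v^{\rm lin}(s)\le\overline v$, and replaces (3) by

$$\ell_k\ge|S_k|^2/v_k.\tag{5}$$

Let $\hat a_k$ be $S_k^{\rm lin}(\overline s)/\underline v$ with any negative real or imaginary part replaced by zero. Define the real-linear map $\Pi_ku:=u-2z_k\langle\hat a_k,u\rangle$ on $\mathbb C$. The exactness condition of [4] is

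**C1:** $\Pi_{k_1}\cdots\Pi_{k_{n-1}}z_{k_n}\succ0$ for every chain of buses with $k_t=\pi(k_{t+1})\neq0$ for $t<n$.

The condition in [3] implies C1 [4, Theorem 4]. We use the following case of [4, Theorem 1], with fixed injections and no upper voltage limit.

**Proposition 1 ([4]):** Assume C1 and fix $s\in\mathcal B$. Every minimizer of $\sum_kr_k\ell_k$ subject to (1), (2), (5) and $v\ge\underline v$ satisfies (3).

The feasible set in Proposition 1 is compact, because $0\le|z_k|^2\ell_k\le(D\ell)_k\le v_k^{\rm lin}(s)-\underline v$.

### C. The Cost of a Voltage Margin

One convex set cannot in general achieve a small margin. In a 2-bus network, the voltage phasors $V_1=e^{\pm\mathrm i\vartheta}$ both have $v_1=1$. The midpoint of their injections is $(1-\cos\vartheta)/z_1^*$, and its high-voltage solution has $v_1=1+\vartheta^2+O(\vartheta^4)$. The following number measures how many such choices a formulation must make.

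**Definition 1:** Let $\kappa(\eta)$ be the least $K$ for which some convex set $\mathcal M\subseteq\mathbb C^N\times\mathbb R^n\times\mathbb R^K$, with $n$ arbitrary, satisfies

$$\mathcal F_\eta\subseteq\{s:\ (s,u,\xi)\in\mathcal M\text{ for some }u\in\mathbb R^n,\ \xi\in\mathbb Z^K\}\subseteq\mathcal F_0.$$

We bound $\kappa$ by two parameters. Put

$$b_i:=\max_{s\in\mathcal B}|s_i|/\underline v,\qquad B_k:=\sum_{i\in\mathcal T_k}b_i,\qquad \Lambda_i:=\sum_{k\in\mathcal P_i}|z_k|,$$

$$\sigma:=\max_j\sum_{k\in\mathcal P_j}|z_k|B_k,\qquad \mu:=\sum_k|z_k|B_k=\sum_ib_i\Lambda_i .$$

The *loading* $\sigma$ bounds the first-order deviation of the voltage phasors. The *moment* $\mu$ adds up injection size times electrical distance. It equals $\sigma$ in a one-line network, and is at most $\sigma$ times the number of leaves in general. Neither parameter changes when a line is subdivided.

Throughout the paper we assume **C1 and $0<\sigma\le1/5$.**

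**Remark 1:** The bound on $\sigma$ is of the same type as the solvability condition of [19], whose threshold is $1/4$. If all lines have the same $r/x$ ratio, it implies C1. Indeed $|\hat a_k|\le B_k$, so $\Pi_k$ multiplies the common impedance direction by $1-2\langle\hat a_k,z_k\rangle\ge1-2\sigma>0$.

## III. A MIXED-INTEGER MODIFICATION

### A. Tangent Voltage Models

Given *slopes* $a\in\mathbb C^N$, the *tangent model* consists of (1), (2) and

$$\ell_k=2\langle a_k,S_k\rangle-|a_k|^2v_k.\tag{6}$$

Denote its solution for given $s$ by $(S^a,\ell^a,v^a)$. The choice $a=0$ gives $v^a=v^{\rm lin}$. The residual of (6) at an arbitrary point with $v>0$ is

$$R_k:=\ell_k-2\langle a_k,S_k\rangle+|a_k|^2v_k=\Big(\ell_k-\frac{|S_k|^2}{v_k}\Big)+v_k\Big|\frac{S_k}{v_k}-a_k\Big|^2.\tag{7}$$

We measure residuals in the norm

$$\|y\|:=\max_j\sum_{k\in\mathcal P_j}|z_k|\Big(|z_k||y_k|+2\sum_{m\in\mathcal T_k\setminus\{k\}}|z_m||y_m|\Big).$$

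It is monotone in each $|y_k|$, and $|(Dy)_j|\le\|y\|$ for all $j$.

**Lemma 1:** Let $|a_k|\le\theta B_k$ for all $k$, where $1\le\theta\le1.7$, and put $\rho:=2\theta\sigma+\theta^2\sigma^2\le0.8$. Then the tangent model has a unique solution, which is affine in $s$. For every point satisfying (1)–(2), the vector $y:=\ell-\ell^a(s)$ satisfies

$$v^a(s)-v=Dy,\qquad\|y\|\le\frac{\|R\|}{1-\rho},\qquad\|y-R\|\le\frac{\rho\|R\|}{1-\rho}.$$

*Proof:* In Appendix A.

**Lemma 2:** If in addition $a\preceq\hat a$, then $v\le v^a(s)$ at every point with $v>0$ that satisfies (1), (2) and (5).

*Proof:* In Appendix B.

Each such $v^a$ can therefore take the place of $v^{\rm lin}$. By (7), its error at a power flow is quadratic in the distance from $a_k$ to $S_k/v_k$.

### B. Exact Relaxation with Few Binary Variables

We let the slopes be an affine function $a(\xi)$ of binary variables.

**MI-RMOPF:**

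$$\begin{aligned}\min\quad& f\Big(\sum_kr_k\ell_k\Big)+g(s)\\ \text{over}\quad& s,S,\ell,v,\ \ \xi\in\{0,1\}^K\\ \text{s.t.}\quad&\text{(1), (2), (5)},\quad s\in\mathcal S,\quad v\ge\underline v,\\ &a(\xi)\preceq\hat a,\quad v^{a(\xi)}(s)\le\overline v.\end{aligned}$$

**Theorem 1:** Assume C1 and $0<\sigma\le1/5$. For every $\eta>0$ there is an explicit affine map $a(\cdot)$, independent of $f$, $g$ and $\mathcal S$, with

$$K\le2800\,\overline v\,\frac{\sigma\mu}{\eta}$$

and the following properties.

(a) Apart from $s\in\mathcal S$, the constraints of MI-RMOPF can be written with $K$ binary variables, $N$ second-order cones, and $O(N(K+1))$ continuous variables and linear constraints.

(b) When $\mathcal S=\mathcal B$, the set of feasible injections lies between $\mathcal F_\eta$ and $\mathcal F_0$. Hence $\kappa(\eta)\le K$.

(c) Every optimal solution is feasible for OPF, and costs no more than any feasible point of OPF-$\eta$.

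*Proof:* In Sections IV-A and IV-B.

When $f$, $g$ and $\mathcal S$ are convex, MI-RMOPF amounts to at most $2^K$ convex programs, each of the same form as RMOPF.

**Remark 2:** For $\eta\ge\sigma^2$, RMOPF itself shows that $\kappa(\eta)=0$. Indeed, Lemma 3 and (13) below give $v_j^{\rm lin}-v_j\le\|\ell\|\le\sigma^2$ at every feasible power flow.

### C. The Bound Is Tight

**Theorem 2:** Let $0<\sigma_0\le1/5$, $\mu_0\ge\sigma_0$ and $0<\eta\le\sigma_0^2/400$. Let $0.9\le\underline v\le1$ and $1+\eta\le\overline v\le1+\sigma_0/2$. There is a tree network with $r_k=x_k$ for all $k$ that satisfies C1, $\sigma\le\sigma_0$, $\mu\le\mu_0$, and

$$\kappa(\eta)\ge10^{-4}\,\frac{\sigma_0\mu_0}{\eta}.$$

*Proof:* In Section IV-C.

For $\sigma_0=1/5$, this covers the usual limits $0.9\le v\le1.1$. Taking $\eta=\sigma_0^2/400$ shows that no single convex program, of any size, improves the worst-case margin $\sigma^2$ of RMOPF by more than a constant factor.

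Algorithms that avoid integer formulations face the same obstacle. The exponential time hypothesis (ETH) [20] states that, for some $\delta>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\delta n})$.

**Theorem 3:** Consider one-line networks with $r_k=x_k$, $\sigma\le1/5$, $\underline v=0.9$ and $\overline v=1.1$. The input consists of such a network, a margin $\eta>0$, and a polytope $\mathcal S$ given by inequalities, all with rational data. Under ETH, no deterministic algorithm distinguishes "OPF-$\eta$ is feasible" from "OPF is infeasible" in time $2^{o(1/\eta)}$ times a polynomial in the input length.

*Proof:* In Appendix E.

Theorem 1 reduces the same question to $2^{O(1/\eta)}$ second-order-cone feasibility problems.

### D. Case Study: The Uniform Feeder

The networks behind Theorems 2 and 3 have impedances on many scales. A uniform feeder needs fewer integer variables, but their number still grows as a power of $1/\eta$.

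**Theorem 4:** Consider a one-line network with identical impedances, the box $|p_k|,|q_k|\le\overline p$, and $\sigma\le1/5$. Let $0<\eta\le\sigma^2$, $0.9\le\underline v\le1$, $1+\eta\le\overline v\le1+\sigma/2$ and $N\ge84\,\sigma/\sqrt\eta$. Then

$$\frac16\Big\lfloor\frac{\sigma}{250\sqrt\eta}\Big\rfloor\le\kappa(\eta)\le340\,\frac{\sigma}{\sqrt\eta}.$$

The upper bound is achieved by MI-RMOPF, with properties (a)–(c).

*Proof:* In Appendix F.

**Remark 3:** The constants are not optimized, and the content of these theorems is the order of growth, uniformly in $N$. On a small network, discretizing each line may use fewer binary variables than the bound in Theorem 1.

## IV. PROOF OF THE MAIN RESULTS

### A. The Rounding Construction

We must approximate the slopes $S_k/v_k$ of every power flow using few bits. The first step shows that these slopes are subtree sums of bounded terms. Define

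$$\beta_k:=b_k+\sum_{c\in\mathcal C_k}|z_c|B_c^2,\qquad \beta(Z):=\sum_{i\in Z}\beta_i,\qquad A_k:=\beta(\mathcal T_k).$$

**Lemma 3:** We have $A_k\le1.2B_k$. Every power flow with $s\in\mathcal B$ and $v\ge\underline v$ satisfies

$$\ell_k\le B_k^2,\qquad |S_k/v_k|\le B_k,\qquad S_k/v_k\preceq\hat a_k.$$

Moreover, $S_k/v_k=\sum_{i\in\mathcal T_k}\alpha_i$ for some $\alpha\in\mathbb C^N$ with $|\alpha_i|\le\beta_i$.

*Proof:* In Appendix C.

A *zoning* is a family of disjoint sets of buses, called zones. Each zone $Z$ has a head $h(Z)$ with $Z\subseteq\mathcal T_{h(Z)}$, and a number of bits $n_Z\ge1$. Say that $Z$ is *below* $k$ if $h(Z)\in\mathcal T_k$. Let $O_k$ be the set of buses of $\mathcal T_k$ that lie in no zone below $k$. Define

$$\delta_Z:=\frac{2\beta(Z)}{2^{n_Z}-1},\qquad e_k:=\beta(O_k)+\max_{Z\text{ below }k}\delta_Z,$$

where an empty maximum is 0. For a binary vector $\xi=(\xi_{Z,t})$, put

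$$G_k(\xi):=\sum_{Z\text{ below }k}\Big(-\beta(Z)+\delta_Z\sum_{t=0}^{n_Z-1}2^t\xi_{Z,t}\Big)\in[-A_k,A_k].$$

**Lemma 4:** For every $\alpha\in\mathbb R^N$ with $|\alpha_i|\le\beta_i$, there is a binary $\xi$ such that $|G_k(\xi)-\sum_{i\in\mathcal T_k}\alpha_i|\le e_k$ for all $k$.

*Proof:* Start from the values $X_Z:=\sum_{i\in Z}\alpha_i$. The grid of $Z$ consists of $2^{n_Z}$ equally spaced points from $-\beta(Z)$ to $\beta(Z)$. Call $Z$ unsettled if $X_Z$ is off its grid.

Visit the buses, children before parents. At bus $k$, while two zones below $k$ are unsettled, raise one value and lower the other at the same rate until one reaches a grid point. After the last bus, round each remaining unsettled value to an adjacent grid point. No value ever leaves its initial grid cell.

Just after the visit to $k$, the sum over the zones below $k$ still has its initial value, and at most one of these zones is unsettled. Only that zone moves later, and by at most $\delta_Z$. The buses of $O_k$ contribute a further error of at most $\beta(O_k)$. ∎

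The next lemma balances the number of bits against the error on all paths at once. Write $e^2$ for the vector $(e_k^2)$.

**Lemma 5:** For every $\tau>0$ there is an explicit zoning with

$$\sum_Zn_Z\le3.6\,\mu/\tau,\qquad\|e^2\|\le\tfrac{64}{15}\,\sigma\tau .$$

*Proof:* In Appendix D.

### B. The Proof of Theorem 1

**Proposition 2:** Every zoning yields an affine map $a(\cdot)$ with $K=2\sum_Zn_Z$ for which (a)–(c) hold whenever $\eta\ge90\,\overline v\,\|e^2\|$.

*Proof:* Lemma 2 needs $a\preceq\hat a$, so we bias the rounding downward. Let

$$\phi_k(G):=\frac{A_k}{A_k+e_k}(G-e_k),$$

with $\phi_k:=0$ if $A_k=0$. For $|G|\le A_k$, we have $|\phi_k(G)|\le A_k$ and $0\le G-\phi_k(G)\le2e_k$. If also $|G-X|\le e_k$, then

$$\phi_k(G)\le\max\{X,0\},\qquad|\phi_k(G)-X|\le3e_k.\tag{8}$$

Take $\xi=(\xi',\xi'')$ and set

$$a_k(\xi):=\phi_k(G_k(\xi'))+\mathrm i\,\phi_k(G_k(\xi'')).$$

Then $|a_k(\xi)|\le\sqrt2A_k\le1.7B_k$, so Lemma 1 applies for every binary $\xi$.

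*Feasible points of OPF-$\eta$ are retained.* Take such a point, and apply Lemma 4 to the real and imaginary parts of the vector $\alpha$ in Lemma 3. By (8) and $\hat a\succeq0$, the resulting $\xi$ satisfies $a(\xi)\preceq\hat a$ and $|a_k(\xi)-S_k/v_k|^2\le18e_k^2$. By (7), $0\le R_k\le18\overline ve_k^2$. Lemma 1 gives

$$v_j^{a(\xi)}(s)\le v_j+5\|R\|\le v_j+90\,\overline v\,\|e^2\|\le\overline v .$$

So the point, together with $\xi$, is feasible for MI-RMOPF.

*Feasible injections of MI-RMOPF are physical.* Fix $(s,\xi)$ from a feasible point. The remaining constraints on $(S,\ell,v)$ are exactly those of Proposition 1. A loss minimizer therefore exists and is a power flow. By Lemma 2, it satisfies $v\le v^{a(\xi)}(s)\le\overline v$. This proves (b).

An optimal solution of MI-RMOPF minimizes the loss for its own $(s,\xi)$, because $f$ is strictly increasing. It is therefore feasible for OPF. Since all feasible points of OPF-$\eta$ are retained, (c) follows.

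*Size.* Represent $v^{a(\xi)}(s)$ by auxiliary variables $(S',\ell',v')$ that satisfy (1), (2) and

$$u_k=2S_k'-a_k(\xi)v_k',\qquad\ell_k'=\langle a_k(\xi),u_k\rangle .$$

By Lemma 1, these variables are bounded over $s\in\mathcal B$ and binary $\xi$. Each equation contains $O(K)$ products of a binary variable and a bounded continuous variable. Each product is represented exactly by one new variable and four linear inequalities [21]. This proves (a). ∎

To obtain Theorem 1, apply Lemma 5 with $\tau=\eta/(384\,\overline v\sigma)$. Then $90\overline v\|e^2\|\le\eta$, and $K\le7.2\mu/\tau\le2800\,\overline v\sigma\mu/\eta$. ∎

### C. The Proof of Theorem 2

We use two standard facts.

*Midpoints* [14]. Suppose $\mathcal X\subseteq\mathcal F_\eta$, and the midpoint of any two distinct points of $\mathcal X$ lies outside $\mathcal F_0$. Then $\kappa(\eta)\ge\log_2|\mathcal X|$. Otherwise two of the points would have integer vectors of equal parity, and their midpoint would be feasible for the formulation.

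*Codes.* For every $M\ge1$, there are at least $2^{M/6}$ vectors in $\{\pm1\}^M$ with pairwise Hamming distance greater than $M/4$. Greedy selection finds them, since by Hoeffding's inequality a ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of the cube.

Consider a one-line network, $\pi(k)=k-1$, with a common $r/x$ ratio. Given $t_k\ge0$ and angles $\varphi_k$, put

$$\zeta_k:=t_k+\mathrm i\varphi_k,\qquad V_0:=1,\qquad V_k:=V_{k-1}e^{\zeta_k},\qquad I_k:=\frac{V_k-V_{k-1}}{z_k},$$

and $I_{N+1}:=0$. These phasors define a power flow with

$$v_k=u_k:=e^{2(t_1+\dots+t_k)},\qquad S_k=u_k\Big(\frac{1-e^{-\zeta_k}}{z_k}\Big)^{*},\qquad s_k=V_k(I_k-I_{k+1})^*.\tag{9}$$

The voltage magnitudes do not depend on $\varphi$. Averaging over $\varphi$, however, raises the voltage.

**Lemma 6:** Fix $t$, and let $\varphi$ be a random vector with finitely many values, each giving $s\in\mathcal B$ in (9). Every power flow with injection $\mathbb Es$ and $v\ge\underline v$ satisfies

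$$v_N\ge u_N+\frac15\sum_k\frac{\Lambda_k+\Lambda_{k-1}}{|z_k|}\Big(1-|\mathbb Ee^{\mathrm i\varphi_k}|^2\Big),\tag{10}$$

where $\Lambda_0:=0$. Each weight $(\Lambda_k+\Lambda_{k-1})/|z_k|$ is at least 1.

*Proof:* Let $a_k:=S_k/v_k$ be the slopes of the given power flow. Then $|a_k|\le B_k$ by Lemma 3, and $v^a(\mathbb Es)=v$.

The mean of the flows (9) satisfies (1)–(2) and has voltages $u$. By (7), its residual satisfies

$$R_k\ge\frac{\mathbb E|S_k|^2-|\mathbb ES_k|^2}{u_k}=\frac{u_{k-1}}{|z_k|^2}\Big(1-|\mathbb Ee^{\mathrm i\varphi_k}|^2\Big),$$

where $S_k$ now refers to (9), and $u_{k-1}\ge1$. Since the impedances are collinear and $R\ge0$,

$$(DR)_N=\|R\|=\sum_k(\Lambda_k+\Lambda_{k-1})|z_k|R_k.$$

Apply Lemma 1 to the mean point with $\theta=1$, so that $\rho\le0.44$. It gives

$$v_N-u_N\ge\|R\|-\|y-R\|\ge\Big(1-\frac{0.44}{0.56}\Big)\|R\|\ge\frac15\|R\|.\qquad∎$$

Define the *geometric line* with $M$ lines by

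$$z_k=5^k(1+\mathrm i),\qquad|p_k|,|q_k|\le\frac{\sigma_0}{3M5^k}.\tag{11}$$

For $\underline v\ge0.9$, we have $|z_k|B_k\le\frac{2\cdot(5/4)}{3\cdot0.9}\cdot\frac{\sigma_0}{M}\le\frac{\sigma_0}{M}$. Hence $\sigma=\mu\le\sigma_0$, and C1 holds by Remark 1.

Let $0\le t,\vartheta\le\sigma_0/(4M)$ with $e^{2Mt}\le1.1$. For $\chi\in\{\pm1\}^M$, take $t_k=t$ and $\varphi_k=\chi_k\vartheta$ in (9), and call the injection $s(\chi)$. Since $|V_k|\le\sqrt{1.1}$ and $|V_k-V_{k-1}|\le\sqrt{1.1}\,|\zeta_k|$,

$$|s_k(\chi)|\le1.1\cdot\frac{\sqrt2\,\sigma_0}{4M}\cdot\frac{1+1/5}{|z_k|}\le\frac{\sigma_0}{3M5^k}.$$

So $s(\chi)\in\mathcal B$ for every sign vector $\chi$.

Now choose

$$M=\Big\lfloor\frac{\sigma_0^2}{400\eta}\Big\rfloor,\qquad\vartheta=\frac{\sigma_0}{4M},\qquad t=\frac{\ln(\overline v-\eta)}{2M}.$$

These values meet the requirements above, and every $s(\chi)$ lies in $\mathcal F_\eta$. Suppose $\chi$ and $\chi'$ differ in more than $M/4$ positions. By (10), every power flow with $v\ge\underline v$ at the midpoint of $s(\chi)$ and $s(\chi')$ has

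$$v_M-(\overline v-\eta)\ge\frac{M\sin^2\vartheta}{20}\ge\frac{0.99\,\sigma_0^2}{320M}>\eta .$$

The midpoint is thus outside $\mathcal F_0$.

Attach $L=\lfloor\mu_0/\sigma_0\rfloor$ copies of the line to the substation. The resulting tree has $\sigma\le\sigma_0$ and $\mu\le\mu_0$, and the copies do not interact. Choosing a codeword for each copy gives at least $2^{LM/6}$ points of $\mathcal F_\eta$ whose pairwise midpoints lie outside $\mathcal F_0$. Hence

$$\kappa(\eta)\ge\frac{LM}{6}\ge\frac{\sigma_0\mu_0}{9600\,\eta}.\qquad∎$$

## V. CONCLUSION

Under C1 and $\sigma\le1/5$, the margin of the modified OPF problem can be reduced to $\eta$ with $O(\sigma\mu/\eta)$ binary variables, while the relaxation stays exact. The bound does not depend on the number of buses, and its order is optimal in the worst case for $\eta\le\sigma^2/400$. We have not treated heavier loading, line shunts or current limits, and the best constants remain open.

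## REFERENCES

[1] K. Lehmann, A. Grastien and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. Power Syst.*, vol. 31, 2016.

[2] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification," *IEEE Trans. Power Syst.*, vol. 28, 2013.

[3] L. Gan, U. Topcu, N. Li and S. Low, "Exact convex relaxation for optimal power flow in tree networks," working paper, arXiv:1208.4076, 2012.

[4] L. Gan, N. Li, U. Topcu and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Autom. Control*, vol. 60, 2015. Theorem numbers refer to arXiv:1311.7170.

[5] S. Huang, Q. Wu, J. Wang and H. Zhao, "A sufficient condition on convex relaxation of AC optimal power flow in distribution networks," *IEEE Trans. Power Syst.*, vol. 32, 2017.

[6] M. Nick, R. Cherkaoui, J.-Y. Le Boudec and M. Paolone, "An exact convex formulation of optimal power flow in radial distribution networks including transverse components," arXiv:1605.01964, 2016.

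[7] W. Liu and M. Paolone, "Explicit convex inner approximation of TSO-DSO flexibility regions via exact second-order cone relaxation in radial networks," arXiv:2610.27897, 2026.

[8] W. Wei, J. Wang, N. Li and S. Mei, "Optimal power flow of radial networks and its variations: A sequential convex optimization approach," *IEEE Trans. Smart Grid*, vol. 8, 2017.

[9] N. Nazir and M. Almassalkhi, "Voltage positioning using co-optimization of controllable grid assets in radial networks," arXiv:1911.00338, 2019.

[10] D. Lee, H. D. Nguyen, K. Dvijotham and K. Turitsyn, "Convex restriction of power flow feasibility sets," *IEEE Trans. Control Netw. Syst.*, vol. 6, 2019.

[11] B. Beach, R. Hildebrand and J. Huchette, "Compact mixed-integer programming formulations in quadratic optimization," *J. Global Optim.*, vol. 84, 2022.

[12] D. Bienstock and G. Muñoz, "LP formulations for polynomial optimization problems," *SIAM J. Optim.*, vol. 28, 2018.

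[13] K. Dvijotham, M. Chertkov, P. Van Hentenryck, M. Vuffray and S. Misra, "Graphical models for optimal power flow," *Constraints*, vol. 22, 2017.

[14] M. Lubin, I. Zadik and J. P. Vielma, "Regularity in mixed-integer convex representability," arXiv:1706.05135, 2017.

[15] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[16] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

[17] M. Lifshits and W. Linde, "Compactness properties of weighted summation operators on trees," *Studia Math.*, vol. 202, 2011.

[18] M. E. Baran and F. F. Wu, "Optimal capacitor placement on radial distribution systems," *IEEE Trans. Power Del.*, vol. 4, 1989.

[19] C. Wang, A. Bernstein, J.-Y. Le Boudec and M. Paolone, "Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks," arXiv:1602.08372, 2016.

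[20] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[21] F. Glover, "Improved linear integer programming formulations of nonlinear integer problems," *Management Sci.*, vol. 22, 1975.

[22] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.

## APPENDIX

### A. Proof of Lemma 1

Let $\sigma_k:=\sum_{m\in\mathcal P_k}|z_m|B_m\le\sigma$. For the root, this sum is empty. Expanding one factor $B_m$ gives

$$\sum_{m\in\mathcal T_k\setminus\{k\}}|z_m|B_m^2=\sum_{i\in\mathcal T_k}b_i(\sigma_i-\sigma_k)\le B_k(\sigma-\sigma_k).\tag{12}$$

Since $|z_k|B_k=\sigma_k-\sigma_{\pi(k)}$, it follows that

$$\|(B_k^2)_k\|\le\max_j\sum_{k\in\mathcal P_j}\big[(\sigma-\sigma_{\pi(k)})^2-(\sigma-\sigma_k)^2\big]\le\sigma^2.\tag{13}$$

Define $E_a:=E_a'+E_a''$ by

$$(E_a'y)_k:=-2\langle a_k,Y_k^\circ(y)\rangle,\qquad(E_a''y)_k:=|a_k|^2(Dy)_k .$$

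By (13), $\|E_a''y\|\le\theta^2\sigma^2\|y\|$. To bound $E_a'$, write $\|y\|=\max_j\sum_mW_{jm}|z_m||y_m|$, where

$$W_{jm}:=2\sum_{k\in\mathcal P_j\cap\mathcal P_m}|z_k|-|z_m|\,\mathbf 1[m\in\mathcal P_j].$$

We have $W_{jk}\le W_{jm}$ whenever $k\in\mathcal P_m$. Therefore

$$\|E_a'y\|\le\max_j\sum_m|z_m||y_m|\sum_{k\in\mathcal P_m\setminus\{m\}}2\theta\,W_{jk}|z_k|B_k\le2\theta\sigma\|y\|.$$

Hence $E_a$ has operator norm at most $\rho<1$.

By (4), the tangent model reads

$$\ell_k=(E_a\ell)_k+2\langle a_k,S_k^{\rm lin}(s)\rangle-|a_k|^2v_k^{\rm lin}(s).$$

It thus has a unique solution, which is affine in $s$. A general point satisfying (1)–(2) obeys the same equation with $R_k$ added on the right. Subtracting gives $y=E_ay+R$, and both norm bounds follow. The identity $v^a(s)-v=Dy$ follows from (4). ∎

### B. Proof of Lemma 2

Let $\mathcal K:=\{y\in\mathbb R^N:Y_k(y)\succeq0\text{ for all }k\}$. This closed convex cone contains $\mathbb R_+^N$. It is pointed because $y\mapsto Y(y)$ is injective. For $y\in\mathcal K$, we have $Y_k^\circ\succeq0$ and $Dy\ge0$. By (5) and (7), $R\ge0$. It suffices to show that $(I-E_a)^{-1}R\in\mathcal K$.

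Put $F:=E'_{\hat a}$. Its norm is at most $2\sigma$, since $|\hat a_k|\le B_k$. If $y=Fy+u$ with $u\ge0$, then $Y_k=\Pi_kY_k^\circ+z_ku_k$. Unrolling this recursion gives

$$Y_k=\sum_{m\in\mathcal T_k}u_m\,\Pi_k\cdots\Pi_{\pi(m)}z_m\succeq0$$

by C1, where the product is empty for $m=k$. So $(I-F)^{-1}$ maps $\mathbb R_+^N$ into $\mathcal K$.

For $y\in\mathcal K$,

$$((E_a-F)y)_k=2\langle\hat a_k-a_k,Y_k^\circ\rangle+|a_k|^2(Dy)_k\ge0 .$$

Hence $\Phi:=(I-F)^{-1}(E_a-F)$ maps $\mathcal K$ into itself. For $0\le t\le1$, the operator

$$I-t\Phi=(I-F)^{-1}\big(I-(1-t)F-tE_a\big)$$

is invertible, because $F$ and $E_a$ both have norm less than 1. So $\Phi$ has no real eigenvalue in $[1,\infty)$.

If a matrix preserves a closed, pointed convex cone with nonempty interior, then its spectral radius is an eigenvalue [22, Chapter 1]. The spectral radius of $\Phi$ is therefore less than 1, and

$$(I-E_a)^{-1}R=\sum_{n\ge0}\Phi^n(I-F)^{-1}R\in\mathcal K.\qquad∎$$

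### C. Proof of Lemma 3

By (12), $A_k=B_k+\sum_{m\in\mathcal T_k\setminus\{k\}}|z_m|B_m^2\le(1+\sigma)B_k$.

For $c\in\mathcal C_k$, equations (2)–(3) give $|S_c-z_c\ell_c|^2=\ell_cv_k$. Dividing (1) by $\sqrt{v_k}$ yields

$$\sqrt{\ell_k}\le\sqrt{\underline v}\,b_k+\sum_{c\in\mathcal C_k}\sqrt{\ell_c}.$$

By induction, $\ell_k\le\underline vB_k^2$. Put $a_k:=S_k/v_k$. Then $|a_k|=\sqrt{\ell_k/v_k}\le B_k$. By (4), $S_k\preceq S_k^{\rm lin}(\overline s)\preceq\underline v\,\hat a_k$, so $a_k\preceq\hat a_k$.

For $c\in\mathcal C_k$, we also have $v_k=v_c|1-z_c^*a_c|^2$ and $S_c-z_c\ell_c=v_ca_c(1-z_ca_c^*)$. Dividing (1) by $v_k$ gives

$$\alpha_k:=a_k-\sum_{c\in\mathcal C_k}a_c=\frac{s_k}{v_k}+\sum_{c\in\mathcal C_k}\frac{z_c^*a_c^2}{1-z_c^*a_c}.$$

The term for $c$ has modulus $|z_c|\ell_c/\sqrt{v_cv_k}\le|z_c|B_c^2$. Hence $|\alpha_k|\le\beta_k$, and $a_k=\sum_{i\in\mathcal T_k}\alpha_i$. ∎

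### D. Proof of Lemma 5

Let $\omega(Z):=\sum_{i\in Z}\beta_i\Lambda_i$. Visit the buses, children before parents. At bus $k$, form $U:=\{k\}\cup\bigcup_{c\in\mathcal C_k}O_c$.

- If $\omega(U)\ge\tau$, make $U$ a zone with head $k$ and $n_U:=\lfloor3\omega(U)/\tau\rfloor$ bits. Then $O_k=\emptyset$.
- Otherwise, $O_k=U$.

In both cases $\omega(O_k)<\tau$. The zones are disjoint, so

$$\sum_Zn_Z\le\frac3\tau\sum_i\beta_i\Lambda_i=\frac3\tau\sum_k|z_k|A_k\le\frac{3.6\mu}{\tau}.$$

We bound the two parts of $e$ on each subtree. Fix a bus $i$. The buses $m$ with $i\in O_m$ form a segment of $\mathcal P_i$, along which the sets $O_m$ are nested. Let $O$ be the largest of these sets, or the empty set if there are none. Since $i'\in O_m$ implies $m\in\mathcal P_{i'}$,

$$\sum_{m:\,i\in O_m}|z_m|\beta(O_m)\le\sum_{i'\in O}\beta_{i'}\Lambda_{i'}\le\tau.$$

Multiplying by $\beta_i$ and summing over $i\in\mathcal T_k$ gives

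$$\sum_{m\in\mathcal T_k}|z_m|\beta(O_m)^2\le\tau A_k.\tag{14}$$

For $n\ge3$, we have $(2^n-1)^2\ge12(n+1)$. Hence $(2^{n_Z}-1)^2\ge36\,\omega(Z)/\tau$. Since $\omega(Z)\ge\beta(Z)\Lambda_{h(Z)}$, this yields $\delta_Z^2\Lambda_{h(Z)}\le\tau\beta(Z)/9$. A zone $Z$ is below $m$ only if $m\in\mathcal P_{h(Z)}$. Therefore

$$\sum_{m\in\mathcal T_k}|z_m|\max_{Z\text{ below }m}\delta_Z^2\le\sum_{Z\text{ below }k}\delta_Z^2\Lambda_{h(Z)}\le\frac{\tau A_k}{9}.\tag{15}$$

By (14), (15) and Minkowski's inequality, $\sum_{m\in\mathcal T_k}|z_m|e_m^2\le\frac{16}{9}\tau A_k$. Finally,

$$\|e^2\|\le2\max_j\sum_{k\in\mathcal P_j}|z_k|\cdot\tfrac{16}{9}\tau A_k\le\tfrac{64}{15}\sigma\tau.\qquad∎$$

### E. Proof of Theorem 3

Fix an integer $J\ge3$. Given a 3-SAT formula with $n\ge J$ variables, split the variables into $J$ groups of size at most $\lceil n/J\rceil$. Put $d:=6\lceil n/J\rceil$ and $M:=Jd$. Encode the assignments of each group by distinct words of a code in $\{\pm1\}^d$ with distance greater than $d/4$.

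*The network.* Take the geometric line (11) with $\sigma_0=1/5$. Choose $\vartheta$ with $\tan(\vartheta/2)=1/(40M)$. Then $\cos\vartheta$ and $\sin\vartheta$ are rational, and $1/(21M)\le\sin\vartheta\le\vartheta\le1/(20M)$.

Put $\eta_0:=d\sin^2\vartheta/20$. By bisection, choose a rational $e^t\ge1$ with $O(\log M)$ bits such that

$$\eta:=1.1-e^{2Mt}\in[\eta_0/2,\eta_0].$$

Then $t\le1/(20M)$ and $1/\eta=\Theta(Jn)$.

Since $e^{\pm\mathrm i\varphi_k}=\cos\vartheta\pm\mathrm i\chi_k\sin\vartheta$, the injection $s(\chi)$ is an affine function of $\chi$ with rational coefficients. Extend it to $[-1,1]^M$. The extension is injective, because $s_M,s_{M-1},\dots$ determine $\chi_M,\chi_{M-1},\dots$ in turn.

Every vertex of the cube maps into $\mathcal F_\eta$. For a general $\chi$, apply Lemma 6 to independent random signs with means $\chi_k$. This shows that

$$s(\chi)\in\mathcal F_0\ \Longrightarrow\ \sum_k(1-\chi_k^2)\le\frac{5\eta}{\sin^2\vartheta}\le\frac d4.\tag{16}$$

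*The polytope.* Assign $d$ coordinates of $\chi$ to each group. For a triple $\mathcal J$ of groups, let $\mathcal W_{\mathcal J}\subseteq\{\pm1\}^{3d}$ consist of the encoded assignments that satisfy every clause whose variables lie in these groups. If some $\mathcal W_{\mathcal J}$ is empty, the formula is unsatisfiable. Otherwise, let $\mathcal S$ be the set of injections $s(\chi)$ with $\chi\in[-1,1]^M$ and

$$y^T\chi_{\mathcal J}\le\max_{c\in\mathcal W_{\mathcal J}}y^Tc\qquad\text{for all }\mathcal J\text{ and all }y\in\{\pm1\}^{3d}.\tag{17}$$

By injectivity, $\mathcal S$ can be written with linear constraints on $s$ alone. The instance is built in time $2^{O(n/J)}\operatorname{poly}(n)$, with an absolute constant in the exponent.

*Correctness.* A satisfying assignment encodes to a vertex $\chi$ with $s(\chi)\in\mathcal S\cap\mathcal F_\eta$.

Conversely, suppose $s(\chi)\in\mathcal S\cap\mathcal F_0$, and let $y\in\{\pm1\}^M$ be a sign vector of $\chi$. By (16) and $|\chi_k|\ge\chi_k^2$, every triple has $y_{\mathcal J}^T\chi_{\mathcal J}\ge3d-d/4$. By (17), $y_{\mathcal J}$ is within Hamming distance $d/8$ of a word in $\mathcal W_{\mathcal J}$.

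Each block of $y$ is within distance $d/8$ of at most one codeword. The words obtained from different triples therefore agree on their common groups. Every clause lies in some triple, so these words define a satisfying assignment.

An algorithm as in the theorem would thus solve 3-SAT in time $2^{Cn/J+o(n)}$ for every fixed $J$, with $C$ independent of $J$. This contradicts ETH. ∎

### F. Proof of Theorem 4

Let $z$ be the common impedance and $b=\sqrt2\,\overline p/\underline v$. Then $\sigma=|z|bN(N+1)/2$. Condition C1 holds by Remark 1.

*Upper bound.* We have $\beta_k\le b+|z|b^2N^2\le1.4b$. Put $n:=\lfloor N\sqrt\eta/(84\sigma)\rfloor\ge1$. Divide the feeder into $\lceil N/n\rceil$ zones of at most $n$ consecutive buses. Give each zone one bit, and take its first bus as its head. Then $e_k\le4.2bn$, so

$$90\,\overline v\,\|e^2\|\le99\,(4.2\,bn\Lambda_N)^2\le(84\,\sigma n/N)^2\le\eta .$$

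Proposition 2 applies, with $K=2\lceil N/n\rceil\le336\,\sigma/\sqrt\eta+2\le340\,\sigma/\sqrt\eta$.

*Lower bound.* Put $J:=\lfloor\sigma/(250\sqrt\eta)\rfloor$. We may assume $J\ge1$. Let

$$\gamma:=\frac{\sigma}{2N(N+1)},\qquad n:=\Big\lfloor\frac N{8J}\Big\rfloor\ge\frac N{9J}.$$

In (9), take $t_k=t'(N+1-k)$, with $t'$ chosen so that $u_N=\overline v-\eta$. Since $\overline v\le1+\sigma/2$, we have $0\le t'\le\gamma$.

Divide the last $4nJ$ lines into $J$ consecutive blocks of length $4n$. For $\chi\in\{\pm1\}^J$, set $\varphi_k=\chi_j\gamma\min\{i,4n-i\}$ when $k$ is the $i$th line of block $j$. Set $\varphi_k=0$ on all other lines.

With $\zeta_{N+1}:=0$, we have $|\zeta_k-\zeta_{k+1}|\le\sqrt2\gamma$ and $|\zeta_k|\le\sqrt2\gamma N\le1$. Using $|e^\zeta-1-\zeta|\le|\zeta|^2$ for $|\zeta|\le1$, and $\gamma N^2\le0.1$,

$$|z||s_k|=u_k\big|2-e^{-\zeta_k}-e^{\zeta_{k+1}}\big|\le1.1\big(\sqrt2\gamma+4\gamma^2N^2\big)\le2\gamma\le2\sqrt2\,\underline v\,\gamma=|z|\overline p .$$

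All these injections therefore lie in $\mathcal F_\eta$.

Take two sign vectors that differ in more than $J/4$ blocks. Each such block has at least $2n$ lines with $|\varphi_k|\ge\gamma n$. On these lines, the weight in (10) is $2k-1\ge N$, and $\sin^2\varphi_k\ge\gamma^2n^2/2$. Since $N\ge84$, we also have $\gamma N^2\ge0.49\sigma$. By Lemma 6, every power flow with $v\ge\underline v$ at the midpoint satisfies

$$v_N-(\overline v-\eta)\ge\frac{JN\gamma^2n^3}{20}\ge\frac{(0.49\sigma)^2}{20\cdot9^3J^2}>\frac{\sigma^2}{250^2J^2}\ge\eta .$$

So the midpoint lies outside $\mathcal F_0$. A code with at least $2^{J/6}$ words gives $\kappa(\eta)\ge J/6$. ∎
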